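\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1 (#2):}}
\newenvironment{myproof}[1]{\par\medskip\noindent\textit{Proof of #1.}}{\hfill$\blacksquare$\par\medskip}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Learning Unstable Linear Environments with Independent Disturbance Components: Optimal Confidence and a Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far finite-sample guarantees for learning a parameterized environment can be improved when stability is not assumed. We consider fully observed systems $x_{t+1}=Ax_t+w_t$ in $\real^n$, started at the origin, with $\|A\|\le R$ for a given $R\ge2$. The disturbances are i.i.d.\ and subGaussian, and their components are independent with unknown, bounded densities. First, we construct an estimator that learns every such system from one trajectory, including those for which least squares is inconsistent. For fixed $n$, it reaches accuracy $\gamma$ with confidence $1-\beta$ after $O(\gamma^{-2n-2}\beta^{-2}\ln(1/\beta))$ steps. Second, we show that both unusual features of this bound are unavoidable. For $n\ge2$ and fixed $\gamma\le1/2$, the best worst-case failure probability after $T$ steps has exact order $\sqrt{\ln T/T}$. For $n\ge15$ and confidence $2/3$, every estimator needs $\Omega(\gamma^{-2\lfloor n/15\rfloor-2})$ steps as $\gamma\to0$. Both lower bounds use Gaussian disturbances whose variances are within $O(\gamma)$ of one.
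\end{abstract}

\section{Introduction}

Ambiguity sets for an unknown dynamical environment are usually built in two stages. One first learns the parameters of the mean behavior, and then uses the residuals to describe the disturbance. Li, Fooladivanda and Mart\'inez~\cite{LFM} do this for linear combinations of known predictors. They make no stability assumption, and their subGaussian disturbance has an unknown law with independent components. Their parameter guarantee~\cite[Theorem IV.2]{LFM} has a confidence that tends to one exponentially in the number $T$ of samples. However, it applies only to accuracies $\gamma$ above a data-dependent threshold, which need not vanish as $T$ grows. The natural improvement would be to reach any accuracy $\gamma$ and confidence $1-\beta$ with about $\gamma^{-2}\ln(1/\beta)$ samples. We show that no method achieves this, even for linear predictors, and we find what can be achieved instead.

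Finite-sample bounds for least squares are known for non-explosive linear systems~\cite{SMTJR} and for \emph{regular} explosive ones~\cite{FTM,SR}, whose eigenvalues outside the unit circle have geometric multiplicity one. In~\cite{SR} the number of samples is polylogarithmic in $1/\beta$ in all these regimes. Recent instance-optimal bounds concern stable systems or many trajectories~\cite{ZT}. Without regularity, least squares can be inconsistent~\cite{N,PM,SR}. Instrumental variables restore consistency for purely explosive systems~\cite{PM}, and set-membership estimation does so by exploiting bounded disturbances~\cite{HA}. Sample sizes exponential in the dimension are known to be necessary when the noise excites only a few states directly~\cite{TP}. In contrast, here every state is directly excited, and the spectrum is unrestricted apart from a norm bound.

\noindent\textit{Statement of Contributions:} We work with linear predictors and the disturbance model of~\cite{LFM}, to which we add a bound on the densities. We first give an estimator with a finite-sample guarantee that is uniform over all matrices of bounded norm. We then prove that its dependence $\beta^{-2}\ln(1/\beta)$ on the confidence is optimal in every dimension $n\ge2$. Finally, we prove that the optimal exponent of $1/\gamma$ grows linearly with $n$, so that no sample bound polynomial in $n$ and $1/\gamma$ exists. To our knowledge, all three results are new. Notation is collected in the footnote.\footnote{We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A_j$ for the $j$th row of $A$, and $e_j$ for the $j$th coordinate vector. For a finite sequence, $\|y\|_\tau^2:=\tau^{-1}\sum_{t=0}^{\tau-1}\|y_t\|^2$. The $1$-Wasserstein metric is $d_W$, and $x+\mathbb{W}$ is the translate of a law $\mathbb{W}$ by $x$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $n,R,\sigma,L$ and may change from line to line.}

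\section{Problem Statement}

We observe the states $x_0,\dots,x_T\in\real^n$ of the environment
\begin{equation}\label{eq:env}
x_{t+1}=Ax_t+w_t,\qquad x_0=0.
\end{equation}
This is the model of~\cite{LFM} with the $n^2$ predictors $x\mapsto e_ie_j^\top x$, which are linearly independent as functions, and with the whole history retained. The unknown coefficients are the entries of $A$. We measure errors in the spectral norm, which is within a factor $n$ of the entrywise norm used there. Fix known constants $R\ge2$, $\sigma\ge2$ and $L\ge1$.

\begin{assumption}[Independent components with unknown laws]\label{as:main}
{\rm \textbf{(1)} $\|A\|\le R$. \textbf{(2)} The vectors $w_t$ are i.i.d.\ with an unknown law $\mathbb{W}$. \textbf{(3)} The components of $w_t$ are independent, zero-mean and $\sigma$-subGaussian, and have densities bounded by $L$.}
\end{assumption}

The density bound is also assumed in~\cite{SR}. Unlike there, the components may have different laws. The covariance $\Sigma$ of $w_t$ is thus an unknown diagonal matrix with entries in $[1/(12L^2),\sigma^2]$.

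Let $T^\star(\gamma,\beta)$ be the least $T$ for which some estimator $\hat A(x_0,\dots,x_T)$, possibly randomized, satisfies
\begin{equation}\label{eq:goal}
\Prob\big(\|\hat A-A\|\le\gamma\big)\ge1-\beta
\end{equation}
for every environment obeying Assumption~\ref{as:main}. Our goal is to determine how $T^\star$ depends on $\beta$ and on $\gamma$.

\begin{remark}[On data-dependent radii]
{\rm A procedure may report a random accuracy $\hat\gamma$, as in~\cite{LFM}. Lower bounds on $T^\star$ apply to it as well, since they limit the probability that $\hat\gamma$ is both valid and at most $\gamma$.}
\end{remark}

\section{Characterization of Linear Environments without Stability}

The estimator looks for a matrix whose residuals are uncorrelated across time and across components. Among such matrices, it selects one with the least residual variance. Residual correlation tests are a classical validation tool~\cite{Ljung}; here they serve as constraints.

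Let $\tau:=T-2n$. For a candidate $B\in\real^{n\times n}$, define $r_t(B):=x_{t+1}-Bx_t$. Let $\boldsymbol r_t(B)$ be the column that stacks $r_t(B),\dots,r_{t+2n}(B)$, and put
\[
\Gamma(B):=\frac1\tau\sum_{t=0}^{\tau-1}\boldsymbol r_t(B)\boldsymbol r_t(B)^\top,\qquad
\delta:=C_0\sqrt{\frac{\ln(1/\beta)}{T}},
\]
where $C_0\ge1$ is a constant. We call $(B,\Lambda)$ \emph{feasible} if $\|B\|\le R$, the matrix $\Lambda$ is diagonal with entries in $[1/(12L^2),\sigma^2]$, and
\begin{equation}\label{eq:feas}
\|\Gamma(B)-I_{2n+1}\otimes\Lambda\|\le\delta,\qquad
\max_{\tau\le t<T}\|r_t(B)\|\le\delta\sqrt T.
\end{equation}
The feasible set is compact. We select
\begin{equation}\label{eq:est}
(\hat A,\hat\Lambda)\in\operatorname{argmin}\{\tr\Lambda \;|\; (B,\Lambda)\text{ is feasible}\},
\end{equation}
breaking ties lexicographically, and set $\hat A=0$ if no pair is feasible.

\begin{lemma}[Rows are determined up to scale]\label{lem:rows}
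If $(A,\Sigma)$ and $(B,\Lambda)$ are both feasible, then $\|\Lambda^{-1}B-\Sigma^{-1}A\|\le C\delta$.
\end{lemma}

Since $\Lambda$ and $\Sigma$ are diagonal, the lemma leaves one unknown factor per row. If a row of $A$ acts on an explosive mode, a wrong factor typically makes the residual explode. If it does not, a wrong factor cannot reduce the variance by much. The next result makes this argument uniform in $A$.

\begin{theorem}[Uniform learning of $A$]\label{thm:upper}
There are constants $C_0,C_1$, depending only on $n,R,\sigma,L$, with the following property. Let Assumption~\ref{as:main} hold, let $\gamma\in(0,1]$ and $\beta\in(0,1/3]$, and suppose that
\begin{equation}\label{eq:T}
T\ge C_1\,\gamma^{-2n-2}\,\beta^{-2}\ln(1/\beta).
\end{equation}
Then, with probability at least $1-\beta$, the estimator~\eqref{eq:est} satisfies
\[
\|\hat A-A\|\le\gamma\qquad\text{and}\qquad\|r(\hat A)-w\|_\tau^2\le\gamma.
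\]
\end{theorem}

\begin{remark}[Ambiguity sets for the transition law]
{\rm Let $\hat{\mathbb{W}}$ and $\mathbb{W}_\tau$ be the empirical laws of $r_t(\hat A)$ and of $w_t$ over $t<\tau$. On the event of Theorem~\ref{thm:upper}, pairing the atoms gives
\[
d_W\big(Ax+\mathbb{W},\,\hat Ax+\hat{\mathbb{W}}\big)\le d_W(\mathbb{W},\mathbb{W}_\tau)+\sqrt\gamma+\gamma\|x\|\qquad\text{for all }x.
\]
The first term is the error under perfect information, treated in~\cite[Lemma III.1]{LFM}. The bound is useful at bounded states $x$; we do not claim a small radius at an exploding current state. Conversely, $d_W$ dominates the distance between means. Balls of radius $\gamma/\sqrt n$ that cover the transition laws at $e_1,\dots,e_n$ therefore give an estimate of $A$ with accuracy $\gamma$, and they are subject to the lower bounds below.}
\end{remark}

All proofs are given in the Appendix.

\section{Limits on Confidence and Accuracy}

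Let $\mathsf P(A,\Sigma)$ be the law of the trajectory~\eqref{eq:env} when $w_t\sim\mathcal N(0,\Sigma)$, where $\Sigma$ need not be diagonal. Both lower bounds start by writing an explosive system as a stable one driven by an exponential signal of random amplitude. The ingredients of this representation are classical: the description of Riccati solutions by invariant subspaces~\cite{W}, and Gaussian Markov processes that share their bridges~\cite{LFK}. We prove the form that we need.

\begin{lemma}[Explosive systems as mixtures]\label{lem:mix}
Let $A_0$ be invertible with spectral radius less than one, and let $G:=\sum_{t\ge1}A_0^t(A_0^\top)^t$. Let the columns of $V$ be a basis of an $A_0^\top$-invariant subspace $\mathcal V$, and put $K:=V(V^\top GV)^{-1}V^\top$. If $\zeta\sim\mathcal N(0,K)$ and $g_0,g_1,\ldots\sim\mathcal N(0,I)$ are independent, then
\begin{equation}\label{eq:mix}
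x_{t+1}=A_0x_t+(A_0^\top)^{-t}\zeta+g_t,\qquad x_0=0,
\end{equation}
has law $\mathsf P((I+K)A_0,\,I+K)$. Moreover,
\begin{equation}\label{eq:ric}
A_0^\top KA_0=I-(I+K)^{-1}.
\end{equation}
The spectrum of $(I+K)A_0$ is that of $A_0$, with the eigenvalues of $A_0^\top|_{\mathcal V}$ replaced by their reciprocals.
\end{lemma}

The subspace $\mathcal V$ enters~\eqref{eq:mix} only through $\zeta$. Hence a trajectory of any length says no more about $\mathcal V$ than a single random vector drawn from it.

For the first lower bound, take $A=\rho I_2$ with $\rho>1$. Given the direction of $\zeta$, the trajectory resembles that of a system which explodes along $\zeta$ and is stable across it. The second system has correlated disturbance components, so Assumption~\ref{as:main} excludes it. But the correlation cannot be reliably detected when $\zeta$ happens to lie close to a coordinate axis.

\begin{theorem}[Optimal confidence]\label{thm:conf}
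Let $n\ge2$, $\gamma\in(0,1/2]$ and $\beta\in(0,1/16]$. Then
\[
T^\star(\gamma,\beta)\ge\frac{\ln(1/\beta)}{4000\,\gamma^2\beta^2}.
\]
This holds even if $A$ is known to be symmetric and the disturbances are known to be Gaussian with variances in $[1,1+6\gamma]$.
\end{theorem}

Apply Theorems~\ref{thm:upper} and~\ref{thm:conf} with $\beta$ a constant multiple of $\sqrt{\ln T/T}$. For fixed $n\ge2$ and $\gamma\le1/2$, we obtain
\[
\inf_{\hat A}\ \sup_{(A,\mathbb{W})}\ \Prob\big(\|\hat A-A\|>\gamma\big)\asymp\sqrt{\frac{\ln T}{T}}\qquad(T\to\infty),
\]
where the supremum is over Assumption~\ref{as:main} and the implied constants also depend on $\gamma$.

Theorem~\ref{thm:conf} rests on a rare event. In higher dimensions there is an obstruction of constant probability. We construct a large family of subspaces $\mathcal V$ whose covariances $I+K$ agree up to $O(\gamma^{k+1})$, and a second such family at distance of order $\gamma$ from the first. The two families generate nearly the same law of $\zeta$. Any two covariance matrices can be diagonalized simultaneously, so after a perturbation of size $O(\gamma^{k+1})$ both families satisfy Assumption~\ref{as:main} in a common coordinate system.

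\begin{theorem}[Curse of dimensionality]\label{thm:dim}
Let $n\ge15$ and $k:=\lfloor n/15\rfloor$. There are $c,\gamma_0>0$, depending only on $n$, such that
\[
T^\star(\gamma,1/3)\ge c\,\gamma^{-2k-2}\qquad\text{for all }\gamma\in(0,\gamma_0].
\]
This holds even if the disturbances are known to be Gaussian, and their variances and all eigenvalues of $A$ are known to be within $O(\gamma)$ of one.
\end{theorem}

For $n\ge15$ and large $T$, the best accuracy at confidence $2/3$ therefore lies between $cT^{-1/(2\lfloor n/15\rfloor+2)}$ and $CT^{-1/(2n+2)}$.

\section{Conclusions}

Independent disturbance components with bounded densities make every linear environment of bounded norm learnable from one trajectory. The guarantees are much weaker than the usual parametric ones, and necessarily so. For $n\ge2$ the optimal failure probability has order $\sqrt{\ln T/T}$, and for large $n$ the optimal accuracy is $T^{-\Theta(1/n)}$. We have not determined the constant in this exponent, or the joint dependence on $\gamma$ and $\beta$. The upper bound does not cover the discrete disturbances allowed in~\cite{LFM}, although the lower bounds apply to that larger class. The program~\eqref{eq:est} is nonconvex, and we make no claim about solving it efficiently.

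\section*{Appendix}

We use the following three known results.

\smallskip\noindent\textbf{(F1)}~\cite[Theorem 1.2]{RV} If the $\omega_i$ are independent with densities bounded by $L$, and $\sum_ia_i^2=1$, then $\sum_ia_i\omega_i$ has a density bounded by $\sqrt2L$.

\smallskip\noindent\textbf{(F2)}~\cite[Theorem 1]{APS} Let $s_t\in\real^n$ be determined by the past, and let $\omega_t$ be zero-mean and $\sigma$-subGaussian given the past. Put $\Omega:=I+\sum_{t<\tau}s_ts_t^\top$ and $m:=\sum_{t<\tau}\omega_ts_t$. With probability at least $1-\beta$, we have $m^\top\Omega^{-1}m\le\sigma^2(\ln\det\Omega+2\ln(1/\beta))$.

\smallskip\noindent\textbf{(F3)}~\cite{ABP} Let $f_i\to f$ locally in $C^1$ on an open subset of $\real^d$, with values in $\real^n$, and let $df$ be surjective almost everywhere. If a random point $Z$ of this set has a density, then the law of $f_i(Z)$ tends to that of $f(Z)$ in total variation. (Approximation in $L^1$ reduces this to a continuous density on a small ball where $f$, completed by $d-n$ coordinates, is a diffeomorphism. A change of variables then applies.)

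\smallskip We also need a version of (F1) for ratios.

\begin{lemma}[Small-ball bound for a ratio]\label{lem:ball}
Let $\omega_i$ be finitely many independent zero-mean variables, with variances at most $\sigma^2$ and densities bounded by $L$. Let $X:=\sum_ia_i\omega_i$ and $\xi:=\sum_i\omega_ih_i$, where $\sum_ia_i^2=1$ and the vectors $h_i$ satisfy $\sum_i\|h_i\|^2\le1$. Then $\Prob(|X|\le\eta(1+\|\xi\|))\le C\eta$ for all $\eta>0$.
\end{lemma}

\begin{myproof}{Lemma~\ref{lem:ball}}
We may assume $\eta\le1/4$. Let $X_I,\xi_I$ denote the partial sums over an index set $I$, so that $\E|X_I|\le\sigma$ and $\E\|\xi_I\|\le\sigma$. Suppose that $\sum_{i\notin I}a_i^2\ge1/4$. By conditioning and (F1),
\begin{equation}\label{eq:cond}
\Prob(|X|\le\eta Z)\le4\sqrt2L\eta\,\E Z
\end{equation}
for every nonnegative function $Z$ of $(\omega_i)_{i\in I}$.

If all $a_i^2\le1/2$, there is a set $I$ such that $I$ and $I^c$ each carry weight at least $1/4$. Since $\|\xi\|\le2\max\{\|\xi_I\|,\|\xi_{I^c}\|\}$, two applications of~\eqref{eq:cond} give the claim.

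Otherwise, say $a_1^2>1/2$, and let $I$ consist of the other indices. Then $\|\xi\|\le\|\xi_I\|+|\omega_1|\le\|\xi_I\|+2|X_I|+2|X|$. The event in question thus implies $|X|\le2\eta(1+\|\xi_I\|+2|X_I|)$, and~\eqref{eq:cond} applies again.
\end{myproof}

\begin{myproof}{Lemma~\ref{lem:rows}}
Put $P(z):=zI-A$, $Q(z):=zI-B$, $\chi:=\det P$ and $M:=Q\adj P$. Let $\chi_i$ and $M_i$ be the coefficients of $z^i$ in $\chi$ and $M$, and write $r_t=r_t(B)$. With $z$ acting as the forward shift, $w=Px$ and $r=Qx$. Since $MP=\chi Q$,
\[
y_t:=\sum_{i=0}^n\chi_ir_{t+i}=\sum_{i=0}^nM_iw_{t+i},\qquad0\le t<T-n.
\]
For $0\le h\le n$, average $y_{t+h}y_t^\top$ over $t<\tau$ using each of these expressions. All coefficients are bounded, so~\eqref{eq:feas} gives
\[
\sum_i\chi_i\chi_{i+h}\Lambda=\sum_iM_i\Sigma M_{i+h}^\top+O(\delta).
\]
These matrices and their transposes are the Fourier coefficients of $|\chi|^2\Lambda$ and $M\Sigma M^*$ on $|z|=1$. Hence $N:=\Lambda^{-1/2}M\Sigma^{1/2}$ satisfies $\|NN^*-|\chi|^2I\|\le C\delta$ on this circle. As $N$ is square, $N^*N$ has the same eigenvalues as $NN^*$ and obeys the same bound. Multiply $N^*N-|\chi|^2I$ by $\Sigma^{-1/2}P$ on the right and by its adjoint on the left. We obtain
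\[
|\chi(z)|^2\,\big\|Q^*\Lambda^{-1}Q-P^*\Sigma^{-1}P\big\|\le C\delta,\qquad|z|=1.
\]
At least three of the $(n+3)$th roots of unity are at distance at least $\sin(\pi/(n+3))$ from all eigenvalues of $A$. At these points, $|\chi|\ge c$. The matrix inside the norm is a trigonometric polynomial of degree one, so interpolation at three such points bounds its coefficients by $C\delta$. Its coefficient of $z^{-1}$ is $\Sigma^{-1}A-\Lambda^{-1}B$.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:upper}}
Let $\theta\in(0,1]$ and $\kappa:=\theta^{-n}$, and suppose that
\begin{equation}\label{eq:small}
T\ge8n,\qquad\kappa\delta/\beta\le\theta.
\end{equation}
In particular, $T^{-1/2}\le\delta\le\theta$. We show that both errors in the theorem are at most $C\theta$ with probability at least $1-\beta$, where $C\ge1$ does not depend on $\theta$. The theorem follows with $\theta=\gamma/C$, because~\eqref{eq:T} then implies~\eqref{eq:small} for large $C_1$. We discard four events, each of probability at most $\beta/4$. None of them depends on the candidate $(B,\Lambda)$.

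\step{1}{The true pair is feasible}
Each entry of $\Gamma(A)-I\otimes\Sigma$ is an average of centered subexponential variables. Terms whose times are congruent modulo $2n+1$ are independent. Apply Bernstein's inequality~\cite[Section 2.8]{V} to each residue class, and the subGaussian tail bound to $w_\tau,\dots,w_{T-1}$. It follows that $(A,\Sigma)$ is infeasible with probability at most $Ce^{-cT\delta^2}$. We fix $C_0$ so that this is at most $\beta/4$, and discard this event.

Let $(B,\Lambda)$ be any feasible pair, and put $\Delta:=A-B$, so that $r_t:=r_t(B)=w_t+\Delta x_t$. By Lemma~\ref{lem:rows},
\begin{equation}\label{eq:row}
\|\Delta_j-\mu_jA_j\|\le C\delta,\qquad\mu_j:=1-\Lambda_{jj}/\Sigma_{jj},\qquad|\mu_j|\le C.
\end{equation}

\step{2}{Splitting the spectrum}
Among the $n+1$ numbers $1+\theta+i\theta/n$, $0\le i\le n$, choose one, $\varrho$, at distance at least $\theta/(2n)$ from the modulus of every eigenvalue of $A$. Let $\mathcal C$ be the boundary of the union of the discs of radius $\theta/(2n)$ around the eigenvalues of modulus greater than $\varrho$. Define the real matrices
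\[
H_k:=\frac1{2\pi\mathrm i}\oint_{\mathcal C}z^{-k}(zI-A)^{-1}dz,\qquad k\ge0.
\]
Then $H_0$ is the spectral projector for these eigenvalues, and $H_kA^i=H_{k-i}$ for $i\le k$. If there are no such eigenvalues, $H_k=0$.

The contour has length at most $\pi\theta$. On it, $|z|\ge\varrho$ and $|\det(zI-A)|\ge c\theta^n$. Also, $\adj(zI-A)$ is a combination of $I,A,\dots,A^{n-1}$ with bounded coefficients. Therefore
\begin{equation}\label{eq:H}
H_k=\sum_{i<n}q_{k,i}A^i,\qquad|q_{k,i}|\le C\theta\kappa\varrho^{-k},\qquad\sum_{k\ge1}\|H_k\|\le C\kappa.
\end{equation}
Integration over $|z|=\varrho$ similarly gives $\|A^k(I-H_0)\|\le C\kappa\varrho^k$.

For $t<\tau$, apply $H_{\tau-t}$ to $x_\tau=A^{\tau-t}x_t+\sum_{k=t}^{\tau-1}A^{\tau-1-k}w_k$. This yields
\begin{equation}\label{eq:split}
x_t=s_t+H_{\tau-t}x_\tau-\xi_t,\qquad s_t:=(I-H_0)x_t,\qquad\xi_t:=\sum_{k=t}^{\tau-1}H_{k-t+1}w_k.
\end{equation}
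In particular, $\xi_0=H_\tau x_\tau$. For $i<n$, we have
\[
\Delta A^ix_\tau=r_{\tau+i}-w_{\tau+i}-\Delta\sum_{l<i}A^{i-1-l}w_{\tau+l},
\]
which is $O(\delta\sqrt T)$ by the second constraint in~\eqref{eq:feas}. So~\eqref{eq:H} gives $\|\Delta H_kx_\tau\|\le C\theta\kappa\varrho^{-k}\delta\sqrt T$. Since $\sum_{k\ge1}\varrho^{-k}\le1/\theta$ and $\varrho^\tau\ge\theta\tau$, we conclude that
\begin{equation}\label{eq:end}
\big\|(\Delta H_{\tau-t}x_\tau)_t\big\|_\tau\le C\kappa\delta,\qquad\|\Delta\xi_0\|\le C\kappa\delta.
\end{equation}

\step{3}{The explosive part of the residual is small}
Let $v_j^2:=\sum_{k=1}^\tau\|A_jH_k\|^2$. For each $j$ with $v_j>0$, apply Lemma~\ref{lem:ball} to $X=A_j\xi_0/v_j$ and $\xi=\xi_0/(C\kappa)$. Outside an event of probability $\beta/4$,
\[
|A_j\xi_0|\ge c\beta v_j(1+\|\xi_0\|/\kappa)\qquad\text{for all }j.
\]
On the other hand, \eqref{eq:row} and~\eqref{eq:end} give $|\mu_j||A_j\xi_0|\le C\kappa\delta(1+\|\xi_0\|/\kappa)$. Hence
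\begin{equation}\label{eq:mu}
|\mu_j|v_j\le C\kappa\delta/\beta\le C\theta.
\end{equation}

The sequence $(A_j\xi_t)_{t<\tau}$ is the image of $(w_t)_{t<\tau}$ under a deterministic block Toeplitz matrix $\mathbf H$, with $\|\mathbf H\|\le C\kappa$ and $\|\mathbf H\|_F^2\le\tau v_j^2$. The quadratic form $\|A_j\xi\|_\tau^2$ thus has mean at most $\sigma^2v_j^2$. Its variance is at most $C\|\mathbf H^\top\mathbf H\|_F^2/\tau^2\le C\kappa^2v_j^2/\tau$. By Chebyshev's inequality and~\eqref{eq:small}, outside an event of probability $\beta/4$,
\[
\|A_j\xi\|_\tau\le C(v_j+\theta)\qquad\text{for all }j.
\]
Young's inequality and~\eqref{eq:H} also give $\|\xi\|_\tau\le C\kappa\|w\|_\tau\le C\kappa$. By~\eqref{eq:row} and~\eqref{eq:mu}, it follows that
$\|\Delta_j\xi\|_\tau\le|\mu_j|\|A_j\xi\|_\tau+C\delta\|\xi\|_\tau\le C\theta$.
Together with~\eqref{eq:split} and~\eqref{eq:end}, this proves
\begin{equation}\label{eq:rem}
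\|r-w-\Delta s\|_\tau\le C\theta.
\end{equation}

\step{4}{The remaining part cannot lower the variance by much}
The vector $s_t$ depends only on $w_0,\dots,w_{t-1}$. Apply (F2) with $\omega_t=w_{t,j}$ at level $\beta/(4n)$, for each $j$, and write $m_j:=\sum_{t<\tau}w_{t,j}s_t$. On the event retained in Step 1, $\|s_t\|\le C\kappa\varrho^TT$ for $t<\tau$. Since $\theta\ge T^{-1/2}$, we get $\ln\det\Omega\le C\theta T$. Moreover, $\ln(1/\beta)\le T\delta^2\le\theta T$. Thus, outside a further event of probability $\beta/4$, we have $m_j^\top\Omega^{-1}m_j\le C\theta T$ for all $j$.

Now $2|\Delta_jm_j|\le\frac12\Delta_j\Omega\Delta_j^\top+2m_j^\top\Omega^{-1}m_j$ and $\|\Delta_j\|\le2R$. Expanding the square gives
\[
\|w_{\cdot,j}+\Delta_js\|_\tau^2\ge\|w_{\cdot,j}\|_\tau^2+\tfrac12\|\Delta_js\|_\tau^2-C\theta.
\]
By~\eqref{eq:rem} and feasibility, the left side is at most $\Lambda_{jj}+C\theta$, while $\|w_{\cdot,j}\|_\tau^2\ge\Sigma_{jj}-\delta$. Every feasible pair therefore satisfies
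\[
\Lambda_{jj}-\Sigma_{jj}\ge\tfrac12\|\Delta_js\|_\tau^2-C\theta,\qquad j=1,\dots,n.
\]
For the minimizer~\eqref{eq:est}, the left sides sum to at most zero. Hence $|\mu_j|\le C\theta$ for all $j$, and $\|\Delta s\|_\tau^2\le C\theta$. Finally, \eqref{eq:row} gives $\|\Delta\|\le C\theta$, and~\eqref{eq:rem} gives $\|r-w\|_\tau^2\le C\theta$.
\end{myproof}

\begin{myproof}{Lemma~\ref{lem:mix}}
Write $A_0^\top V=VJ$ and $W:=V^\top GV$. The identity $G=A_0(I+G)A_0^\top$ gives
\begin{equation}\label{eq:stein}
J^\top(W+V^\top V)J=W.
\end{equation}
Write $(A_0^\top)^{-t}\zeta=V\eta_t$, so that $\eta_t=J\eta_{t+1}$. We claim that, given $x_0,\dots,x_t$, the vector $\eta_t$ is Gaussian with precision $W$ and information vector (precision times mean) $V^\top A_0x_t$.

This holds at $t=0$. Observing $x_{t+1}-A_0x_t=V\eta_t+g_t$ changes the precision to $W+V^\top V$ and the information vector to $V^\top x_{t+1}$. Passing to $\eta_{t+1}$ changes them to $W$, by~\eqref{eq:stein}, and to $J^\top V^\top x_{t+1}=V^\top A_0x_{t+1}$. This proves the claim. The conditional law of $x_{t+1}$ is therefore $\mathcal N((I+K)A_0x_t,\,I+K)$.

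By~\eqref{eq:stein}, $A_0^\top KA_0=V(W+V^\top V)^{-1}V^\top$, and the Woodbury identity gives~\eqref{eq:ric}. Also by~\eqref{eq:stein},
\[
A_0^\top(I+K)V=V\,(JW^{-1})J^{-\top}(JW^{-1})^{-1}.
\]
On $\real^n/\mathcal V$, the maps $A_0^\top(I+K)$ and $A_0^\top$ agree. This identifies the spectrum.
\end{myproof}

In the last two proofs it suffices to treat $n=2$ and $n=15k$. For larger $n$, we append decoupled coordinates that perform independent standard Gaussian random walks. These only supply randomness to the estimator.

\begin{myproof}{Theorem~\ref{thm:conf}}
Let $\hat A$ satisfy~\eqref{eq:goal}. Choose $\rho\in(1,2]$ with $\rho-1/\rho=3\gamma$, and put $a:=\rho^2-1\le6\gamma$. We use Lemma~\ref{lem:mix} with $A_0=\rho^{-1}I_2$, for which $G=a^{-1}I_2$.

\step{1}{Polar decomposition}
The choice $\mathcal V=\real^2$ gives the admissible law $\mathsf P(\rho I,\rho^2I)$, with $\zeta\sim\mathcal N(0,aI)$. The line spanned by $v_\phi:=(\cos\phi,\sin\phi)^\top$ gives $\mathsf P(B_\phi,\Sigma_\phi)$, where
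\[
\Sigma_\phi:=I+av_\phi v_\phi^\top,\qquad B_\phi:=\Sigma_\phi/\rho,\qquad\zeta=\sqrt a\,Zv_\phi,\quad Z\sim\mathcal N(0,1).
\]
Let $\mathcal G:=\{\|\hat A-\rho I\|\le\gamma\}$, and let $f(\zeta)$ be its probability under~\eqref{eq:mix} for fixed $\zeta$. The guarantee at $(\rho I,\rho^2I)$, written in polar coordinates, reads
\begin{equation}\label{eq:polar}
\beta\ge\frac1{\sqrt{2\pi}}\int_{-\pi/2}^{\pi/2}\E\Big[|Z|\big(1-f(\sqrt aZv_\phi)\big)\Big]d\phi.
\end{equation}

\step{2}{Directions close to an axis}
The matrix $\Sigma_0=\diag(\rho^2,1)$ is diagonal, so $\mathsf P(B_\phi,\Sigma_0)$ is admissible. Since $\|B_\phi-\rho I\|=3\gamma$, this law gives $\mathcal G$ probability at most $\beta$. For a fixed system matrix, trajectories and disturbance sequences are in bijection. Hence
\[
\mathrm{KL}\big(\mathsf P(B_\phi,\Sigma_\phi)\,\|\,\mathsf P(B_\phi,\Sigma_0)\big)=\frac T2\big(\tr(\Sigma_0^{-1}\Sigma_\phi)-2\big)=\frac92T\gamma^2\sin^2\phi.
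\]
The probability of $\mathcal G$ under $\mathsf P(B_\phi,\Sigma_\phi)$ is $p_\phi:=\E f(\sqrt aZv_\phi)$. By data processing, $p_\phi\ln(1/\beta)\le\frac92T\gamma^2\phi^2+\ln2$. As $\beta\le1/16$, we get $p_\phi\le1/2$ whenever
\[
|\phi|\le\phi_0:=\sqrt{\ln(1/\beta)/(18T\gamma^2)}.
\]
For these $\phi$, the Cauchy--Schwarz inequality bounds the integrand in~\eqref{eq:polar} from below by $\sqrt{2/\pi}-\sqrt{1/2}>0.09$. Thus $\beta\ge0.07\min\{\phi_0,\pi/2\}$. Since $0.07\pi/2>1/16$, this forces $\phi_0\le\beta/0.07$, which implies the claim.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:dim}}
Let $m:=5k$ and $n=3m$. We divide vectors into blocks $x_{[0]},\dots,x_{[m-1]}\in\real^3$, and matrices into $3\times3$ blocks $X_{[i,j]}$. Define $b\in\real^{n\times3}$ by $b^\top x=x_{[0]}$. Let $S$ be the shift $(Sx)_{[i]}=x_{[i+1]}$, with last block zero, and let $U:=I-S$. Throughout, $\theta>0$ is small and constants depend only on $k$.

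\step{1}{A family of systems}
For $l=1,\dots,m$, put $u_l:=(1,l,\dots,l^{m-1})^\top$. Define $N$ by $N(u_l\otimes y)=l\,(u_l\otimes y)$ for all $y\in\real^3$. Then $N$ agrees with $S$ outside its last block row. Set
\[
D:=\diag(1,\theta,\dots,\theta^{m-1})\otimes I_3,\qquad A_0^\top:=D(I-\theta N)D^{-1}=U+O(\theta).
\]
The eigenvalues of $A_0$ are $1-\theta l\in(0,1)$. With $G$ as in Lemma~\ref{lem:mix}, the matrix $G_\theta:=\theta DGD$ solves
\[
N^\top G_\theta+G_\theta N-\theta N^\top G_\theta N=(I-\theta N)^\top D^2(I-\theta N).
\]
The operator on the left is invertible at $\theta=0$, because $N$ has positive eigenvalues. Hence $G_\theta$ extends analytically to $\theta=0$, where
\begin{equation}\label{eq:lyap}
N^\top G_0+G_0N=bb^\top.
\end{equation}
Its value $G_0=\int_0^\infty e^{-sN^\top}bb^\top e^{-sN}ds$ is positive definite, since $b^\top N^ix=x_{[i]}$ for $i<m$.

Let $\nu=(\nu_1,\dots,\nu_m)$ be a tuple of planes through the origin of $\real^3$. Such tuples form a compact analytic manifold of dimension $2m$. Let $V$ be a basis matrix of $\mathcal V_\nu:=\bigoplus_lu_l\otimes\nu_l$, and define
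\[
Y_\theta(\nu):=V(V^\top G_\theta V)^{-1}V^\top.
\]
This matrix does not depend on the basis, and it is analytic in $(\theta,\nu)$ near $\theta=0$. Lemma~\ref{lem:mix}, applied to the invariant subspace $D\mathcal V_\nu$, produces the system
\begin{equation}\label{eq:K}
K_\nu:=\theta DY_\theta(\nu)D,\qquad\Sigma_\nu:=I+K_\nu,\qquad A_\nu:=\Sigma_\nu A_0.
\end{equation}
For every $\nu$, the eigenvalues of $A_\nu$ are $(1-\theta l)^{-1}$, twice each, and $1-\theta l$, once each.

\step{2}{The tangent space at $\theta=0$}
Choose $V$ with $V^\top G_0V=I$. Write $Y=Y_0(\nu)=VV^\top$, $NV=VJ$ and $E:=V^\top b$. By~\eqref{eq:lyap}, $J+J^\top=EE^\top$, and so
\begin{equation}\label{eq:care}
NY+YN^\top=Ybb^\top Y.
\end{equation}
Let $F:=N-Ybb^\top$. Then $FV=-VJ^\top$, and $F$ agrees with $N$ on $\real^n/\mathcal V_\nu$. Thus $F$ has a two-dimensional eigenspace $\mathcal Q_l:=V\ker(J^\top-lI)$ for each eigenvalue $-l$, and an eigenvector $p_l$ for each simple eigenvalue $l$. We have $\bigoplus_l\mathcal Q_l=\mathcal V_\nu$, and the $p_l$ form a basis modulo $\mathcal V_\nu$.

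Differentiating~\eqref{eq:care} shows that every derivative $X$ of $Y_0$ at $\nu$ solves $FX+XF^\top=0$. In the eigenbasis of $F$, one sees that the symmetric solutions are exactly
\begin{equation}\label{eq:tan}
X=\sum_l(p_lq_l^\top+q_lp_l^\top),\qquad q_l\in\mathcal Q_l.
\end{equation}
They form a space of dimension $2m$. The map $Y_0$ is an immersion: if $\dot Y=0$, differentiating $YG_0V=V$ shows that the columns of $\dot V$ lie in $\mathcal V_\nu$, so $\dot\nu=0$. We may therefore identify the tangent space at $\nu$ with the matrices~\eqref{eq:tan}.

The trace of $F$ does not depend on $\nu$, so $\tr(b^\top Xb)=0$ for all these $X$. This means that $b^\top p_l$ is orthogonal to $\nu_l^\dagger:=b^\top\mathcal Q_l$. Also $b^\top p_l\ne0$, for otherwise $Np_l=lp_l$ and $p_l=u_l\otimes b^\top p_l=0$.

We claim that $\nu\mapsto\nu^\dagger$ is an involution on tuples of planes. Note that
\[
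\nu_l=E^\top\ker(J-lI),\qquad\nu_l^\dagger=E^\top\ker(J^\top-lI).
\]
Let $\tilde V$ have block rows $E^\top(J^\top)^i$, $0\le i<m$. It maps $x\in\ker(J^\top-lI)$ to $u_l\otimes E^\top x$, so $N\tilde V=\tilde VJ^\top$, and $\tilde V^\top b=E$. By~\eqref{eq:lyap}, the matrix $W=\tilde V^\top G_0\tilde V$ solves $JW+WJ^\top=EE^\top$, whose unique solution is $I$. Hence the $\nu_l^\dagger$ are planes, and $\tilde V$ is a normalized basis of $\mathcal V_{\nu^\dagger}$ with associated pair $(J^\top,E)$. This gives $\nu^{\dagger\dagger}=\nu$. In particular, the planes $\nu_l^\dagger$ can be prescribed freely.

\step{3}{A statistic of full rank}
Let $\mathfrak g_a$ be the space of traceless symmetric $3\times3$ matrices for even $a$, and of skew-symmetric ones for odd $a$. Let $\pi_a$ be the orthogonal projection onto $\mathfrak g_a$, and put $\mathfrak g:=\bigoplus_{a=0}^{k-1}\mathfrak g_a$. Consider the five orthogonal pairs
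\[
(e_1,e_2),\quad(e_1,e_3),\quad(e_2,e_3),\quad(e_1+e_2,\,e_1-e_2),\quad(e_1+e_3,\,e_1-e_3).
\]
As $(\bar p,\bar q)$ runs over them, the matrices $\bar p\bar q^\top+(-1)^a\bar q\bar p^\top$ span $\mathfrak g_a$. Assign a pair $(\bar p_l,\bar q_l)$ to each $l\le m$, using every pair $k$ times.

By Step 2, there is a tuple $\nu^\star$ with $(\nu^\star)^\dagger_l=\bar p_l^\perp$ for all $l$. From now on, $F$, $p_l$ and $\mathcal Q_l$ refer to $\nu^\star$. Scale $p_l$ so that $b^\top p_l=\bar p_l$, and choose $q_l^\star\in\mathcal Q_l$ with $b^\top q_l^\star=\bar q_l$. Define
\[
\Psi_\theta(\nu):=\big(\pi_a(b^\top F^aY_\theta(\nu)b)\big)_{0\le a<k}\in\mathfrak g.
\]
At $\nu^\star$, the tangent vector $X_l:=p_lq_l^{\star\top}+q_l^\star p_l^\top$ has image
\[
d\Psi_0(X_l)=\big(l^a(\bar p_l\bar q_l^\top+(-1)^a\bar q_l\bar p_l^\top)\big)_{0\le a<k}.
\]
For the $k$ indices $l$ that share a pair, the Vandermonde matrix $(l^a)$ is invertible. Linear combinations therefore isolate each component $a$. We conclude that
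\begin{equation}\label{eq:span}
d\Psi_0(X_1),\dots,d\Psi_0(X_m)\ \text{ span }\ \mathfrak g.
\end{equation}

\step{4}{The statistic determines the covariance to high order}
We claim that, for small $\theta$,
\begin{equation}\label{eq:rigid}
\Psi_\theta(\nu)=\Psi_\theta(\nu')\quad\Longrightarrow\quad\|\Sigma_\nu-\Sigma_{\nu'}\|\le C\theta^{k+1}.
\end{equation}
Under this hypothesis, the symmetric matrix $X:=K_\nu-K_{\nu'}$ has four properties.

\smallskip\noindent\textbf{(a)} $X_{[i,j]}=O(\theta^{k+1})$ for $i+j\ge k$. This follows from~\eqref{eq:K}.

\smallskip\noindent\textbf{(b)} $UXU^\top-X=O(\theta\|X\|)$. Indeed, \eqref{eq:ric} gives $A_0^\top XA_0=\Sigma_\nu^{-1}X\Sigma_{\nu'}^{-1}$, and both covariances are $I+O(\theta)$.

\smallskip\noindent\textbf{(c)} $\tr(S^aX)=O(\theta\|X\|)$ for $0\le a<k$. The matrices $A_\nu^\top$ and $A_{\nu'}^\top$ have the same spectrum, both equal $U+O(\theta)$, and they differ by $A_0^\top X$. Comparing the traces of their $j$th powers gives $\tr(U^jX)=O(\theta\|X\|)$ for $1\le j\le m$. The matrices $U,\dots,U^m$ span all polynomials in $S$.

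\smallskip\noindent\textbf{(d)} $\pi_a(X_{[a,0]})=O(\theta\|X\|)$ for $0\le a<k$. We have $(Fx)_{[i]}=x_{[i+1]}-Y_0(\nu^\star)_{[i,0]}x_{[0]}$ for $i<m-1$. By induction, $b^\top F^ax=x_{[a]}+\sum_{i<a}M_{a,i}x_{[i]}$ for fixed matrices $M_{a,i}$. Multiplying component $a$ of $\Psi_\theta(\nu)-\Psi_\theta(\nu')=0$ by $\theta^{a+1}$ now gives
\[
\pi_a\Big(X_{[a,0]}+\sum_{i<a}\theta^{a-i}M_{a,i}X_{[i,0]}\Big)=0.
\]

The left sides of (a)--(d) define a linear map on symmetric matrices that does not depend on $\theta$. We check that it is injective. Suppose that it vanishes at some $X\ne0$. Let $a$ be the largest value of $i+j$ with $X_{[i,j]}\ne0$; by (a), $a<k$. Equation (b) reads $X_{[i+1,j]}+X_{[i,j+1]}=X_{[i+1,j+1]}$. Taking $i+j=a-1$ shows that $X_{[a-i,i]}=(-1)^iX_{[a,0]}$ for $0\le i\le a$. So $X_{[a,0]}\ne0$ and $X_{[a,0]}^\top=(-1)^aX_{[a,0]}$. By (c), $\tr X_{[a,0]}=\tr(S^aX)=0$. Thus $X_{[a,0]}$ is a nonzero element of $\mathfrak g_a$, contrary to (d).

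Injectivity gives $\|X\|\le C(\theta^{k+1}+\theta\|X\|)$ for $X=K_\nu-K_{\nu'}$. This proves~\eqref{eq:rigid}.

\step{5}{Two priors with nearly the same trajectories}
By~\eqref{eq:span} and the inverse function theorem, there is an analytic map $\nu(y,z,\theta)$, defined near the origin of $\mathfrak g\times\real^{2m-\dim\mathfrak g}\times\real$, such that
\[
\nu(0,0,0)=\nu^\star,\qquad\Psi_\theta(\nu(y,z,\theta))=\Psi_0(\nu^\star)+y,
\]
and $\partial_z\nu(0,0,0)$ has range $\ker d\Psi_0$. Draw $z$ uniformly from a fixed small ball around zero, and independently draw $g\sim\mathcal N(0,I_n)$. Let $\mathsf M_y$ be the average over $z$ of $\mathsf P(A_\nu,\Sigma_\nu)$, with $\nu=\nu(y,z,\theta)$, and put
\[
f_{y,\theta}(z,g):=Y_\theta(\nu(y,z,\theta))\,G_\theta^{1/2}g.
\]
Since $Y_\theta G_\theta Y_\theta=Y_\theta$, the vector $\zeta:=\sqrt\theta Df_{y,\theta}(z,g)$ has law $\mathcal N(0,K_\nu)$ given $z$. By Lemma~\ref{lem:mix}, $\mathsf M_y$ is the image of the law of $f_{y,\theta}(z,g)$ under a Markov kernel that does not depend on $y$.

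We show that $df_{0,0}$ is surjective at some point $(0,g)$. Choose $\omega=G_0^{1/2}g$ so that, for every $l$, it is orthogonal to $q_l^\star$ but not to $\mathcal Q_l$. This is possible because the sum of the $\mathcal Q_l$ is direct. Derivatives in $g$ span $\mathcal V_{\nu^\star}$. Derivatives in $z$ give the vectors $X\omega$, where $X$ has the form~\eqref{eq:tan} and $d\Psi_0(X)=0$. For any $X$ of the form~\eqref{eq:tan},
\[
X\omega\equiv\sum_l(q_l^\top\omega)\,p_l\pmod{\mathcal V_{\nu^\star}}.
\]
We can choose the $q_l$ to give the coefficients $q_l^\top\omega$ any values. By~\eqref{eq:span}, we can then subtract a combination of the $X_l$ to obtain $d\Psi_0(X)=0$. This leaves the coefficients unchanged, since $q_l^{\star\top}\omega=0$. So $df_{0,0}$ is surjective at $(0,g)$ and, by analyticity, almost everywhere.

By (F3), the law of $f_{y,\theta}(z,g)$ is continuous in total variation at $(y,\theta)=(0,0)$. Put $y_0:=0$. We can therefore fix a small $y_1\in\mathfrak g$, with nonzero $\mathfrak g_0$-component, such that
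\[
\mathrm{TV}(\mathsf M_{y_0},\mathsf M_{y_1})\le1/10\qquad\text{for all small }\theta>0\text{ and all }T.
\]

\step{6}{Making the components independent}
For $i=0,1$, let $\Sigma^{(i)}:=\Sigma_{\nu(y_i,0,\theta)}$. By~\eqref{eq:rigid}, every $\nu$ in the $i$th prior satisfies $\|\Sigma_\nu-\Sigma^{(i)}\|\le C\theta^{k+1}$. Both matrices are $I+O(\theta)$, so
\[
\mathrm{KL}\big(\mathsf P(A_\nu,\Sigma_\nu)\,\|\,\mathsf P(A_\nu,\Sigma^{(i)})\big)=T\,\mathrm{KL}\big(\mathcal N(0,\Sigma_\nu)\,\|\,\mathcal N(0,\Sigma^{(i)})\big)\le CT\theta^{2k+2}.
\]
Suppose that $T\le c\theta^{-2k-2}$ with $c$ small. By Pinsker's inequality, replacing the disturbance covariance $\Sigma_\nu$ by $\Sigma^{(i)}$ moves each mixture by at most $1/10$. The two new mixtures are then within $3/10$ in total variation.

Choose an orthogonal matrix $Q$ such that $M:=Q(\Sigma^{(0)})^{-1/2}$ makes $M\Sigma^{(1)}M^\top$ diagonal. Then $M\Sigma^{(0)}M^\top=I$, and $\|M\|$ and $\|M^{-1}\|$ are $1+O(\theta)$. In the coordinates $Mx$, all systems in both priors have independent Gaussian components with variances $1+O(\theta)$. Their matrices $MA_\nu M^{-1}$ have norm at most $\|U\|+O(\theta)$. Here $\|U\|<2$, since equality would require $Sx=-x$ for some $x\ne0$. Thus Assumption~\ref{as:main} holds for small $\theta$.

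Finally, let $\nu$ and $\nu'$ belong to different priors. Then $\pi_0((K_\nu-K_{\nu'})_{[0,0]})$ is $\pm\theta$ times the $\mathfrak g_0$-component of $y_1$. Since $A_\nu-A_{\nu'}=(K_\nu-K_{\nu'})A_0$ and $\|A_0^{-1}\|\le C$, the two transformed matrices are at distance at least $c_1\theta$, for a constant $c_1>0$. Take $\theta:=3\gamma/c_1$. An estimator satisfying~\eqref{eq:goal} with $\beta=1/3$ would give a test between the two mixtures whose error probabilities sum to at most $2/3$. The total variation bound forces this sum to be at least $7/10$. Hence $T^\star(\gamma,1/3)>c\theta^{-2k-2}$, as claimed.
\end{myproof}

\end{document}
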